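# Slope, Not Curvature: The Least Noise That Mitigates Data Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball differential privacy (Ball-DP) protects a training record by hiding substitutions within distance $r$, and turns this guarantee into a bound on reconstruction. We determine how much noise the reconstruction bound itself requires for regularized linear heads, over all release mechanisms.

Suppose every attack with oblivious baseline at most $1/m$ must succeed with probability at most $\gamma$. For any smooth convex margin loss, with $n$ records, regularization $\lambda$ and high dimension, the least per-coordinate error is asymptotic to
$$\frac{\sqrt{1-\gamma}\;\Gamma(r)}{\lambda n\sqrt{2\log m}}.$$
The explicit constant $\Gamma(r)$ is set by the slope of the loss. For logistic regression it lies between $r/2$ and $r$, whatever the value of $\lambda$. For logistic and softmax heads we also give matching bounds at finite $m$, with constants independent of the number of classes.

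These results show that the published Ball-DP calibration is optimal up to a constant for the squared-hinge SVM, but adds order $1/\lambda$ times too much noise for logistic regression. A factor $\min\{1/r,1/\sqrt\lambda\}$ of this excess is unavoidable for any mechanism certified through Ball-DP. A new certificate for ordinary Gaussian output perturbation removes it.

## 1 Introduction

A linear head trained on embeddings can expose its training records. An adversary who knows all records but one can recover the last from the optimality conditions of the model (Balle et al., 2022). Noise prevents this at a cost in accuracy, so it matters how little noise will do.

Margaryan and Gupta (2026), hereafter MG, observe that the plausible candidates for a hidden record often lie in a small ball. Their Ball-DP requires indistinguishability only for substitutions within distance $r$. They calibrate Gaussian noise to the sensitivity bound $L_zr/(\lambda n)$, where $L_z$ is the Lipschitz constant of the loss gradient in the record. They then derive reconstruction certificates, called Ball-ReRo, by comparing each candidate with the centre of the ball.

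This route could lose accuracy in the sensitivity bound, in the choice of mechanism, or in the passage through indistinguishability. To account for all three, we ask for the smallest error of *any* mechanism with a given Ball-ReRo guarantee.

**A ball is mapped to a needle.** In logistic regression, a record acts on the model through its embedding multiplied by a scalar residual. Across a ball of radius $r$, the residual can vary by order $\omega=\min\{1,r/\sqrt\lambda\}$. In units of $1/(\lambda n)$, the resulting models lie in a tube of length about $\omega$ and radius $r$.

Ball-DP must hide the two ends of the tube from each other, so it pays for the length. A reconstruction adversary gains much less from the length. At noise level $s$, the long direction separates only about $\omega/s$ candidates, while the short directions together separate about $e^{r^2/(2s^2)}$. The length comes from the curvature of the loss, and the radius from its slope.

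**Contributions.**

1. We prove a closed-form *tube certificate* for Gaussian releases. It does not involve $L_z$ and also covers the nonsmooth hinge loss (Theorem 3.3).
2. We find the minimax noise for Ball-ReRo, with its exact leading constant, for every smooth margin head (Theorem 4.1).
3. We find the minimax noise of logistic and softmax heads at finite $m$, up to factors depending only on $\gamma$ (Theorem 4.2).
4. We show that mechanisms certified through Ball-DP can miss this optimum by an unbounded factor (Theorem 4.3 and Corollary 4.4).

For logistic regression with fixed $\gamma$, large $m\ge1/\lambda$, and large dimension and sample size, the comparison is as follows.

| Route to the same guarantee | Order of $\lambda n\,\times$ per-coordinate error |
|---|---|
| MG's calibration | $r/(\lambda\sqrt{\log m})$ |
| Best mechanism under any of MG's certificates | $\min\{1,r/\sqrt\lambda\}/\sqrt{\log m}$ |
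| Gaussian noise with the tube certificate | $r/\sqrt{\log m}$ |
| Lower bound for every mechanism | $r/\sqrt{\log m}$ |

**Comparison with Ball-DP.** Our requirement concerns adversaries whose prior knowledge leaves them a success probability of at most $1/m$. Ball-DP also protects against an adversary choosing between two candidates. The gap in the table is the price of obtaining the first kind of protection through the second.

**Paper organization.** Section 2 defines the problem. Section 3 gives the certificate, and Section 4 states the minimax results. Section 5 evaluates them for individual heads. Sections 6 and 7 discuss related work and open questions. The longer proofs are in the appendices.

## 2 Preliminaries: Heads, Robustness, and Noise Levels

Norms are Euclidean for vectors and Frobenius for matrices unless marked otherwise. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

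**Linear heads.** A record is $z=(x,y)$ with $x\in\mathbb R^d$ and $\|x\|\le1$. For a dataset $D$ of $n$ records, $\widehat\theta(D)$ minimizes
$$F_D(\theta)=\frac1n\sum_{i=1}^n\psi_{y_i}(\theta x_i)+\frac\lambda2\|\theta\|^2 .$$
The $d$ columns of $\theta$ lie in a $k$-dimensional space $\mathcal H$. We call $\alpha(t,y)=-\nabla\psi_y(t)$ the *residual*, and call the head *smooth* if $\alpha$ is Lipschitz in $t$. We consider two families.

- A *margin head* has $\mathcal H=\mathbb R$, $y\in\{\pm1\}$ and $\psi_y(t)=\phi(yt)$, with $\phi$ convex and nonincreasing. In the smooth case its *slope* is $a=-\phi'$, and we assume $a(0)>0$. The logistic loss has $a(t)=1/(1+e^t)$. The squared hinge has $a(t)=2(1-t)_+$.
- The *softmax head* has $K$ classes and $\alpha(t,y)=e_y-\operatorname{softmax}(t)$. Here $\mathcal H=\mathbf 1^\perp\subset\mathbb R^K$ and $k=K-1$. The columns of the unrestricted minimizer always lie in $\mathcal H$.

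**Reconstruction threat model.** We use MG's model with $0<r\le1$. The ball $\mathcal B(u,r)$ around a record $u=(x_0,y)$ consists of the records $(x,y)$ with $\|x-x_0\|\le r$. Two datasets are $r$-adjacent if they differ by one same-label substitution of length at most $r$.

The adversary knows the other records $D^-$ and the position of the hidden record $Z$. The latter is drawn from a prior on $\mathcal B(u,r)$. A guess $z'$ from a feasible set succeeds if $\rho(Z,z')\le\eta$, for a reconstruction loss $\rho$ and tolerance $\eta$. The *baseline* $\kappa$ is the supremum of the success probabilities of fixed feasible guesses.

**Definition 2.1 (Robust mechanism).** Let $m$ be an integer and $\gamma\in(0,1)$. A mechanism is *$(r,m,\gamma)$-robust* if every attack succeeds with probability at most $\gamma$ in every such instance with $\kappa\le1/m$.

This is Ball-ReRo, imposed on all instances with the given baseline bound.

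**Definition 2.2 (Pairwise-certified mechanism).** A mechanism $M$ is *pairwise certified* at $(r,m,\gamma)$ if, for all $r$-adjacent $D,D'$ and all tests $\varphi$ with values in $[0,1]$,
$$\mathbb E\,\varphi(M(D'))\le1/m\quad\Longrightarrow\quad\mathbb E\,\varphi(M(D))\le\gamma .$$

MG's three certificates are their Theorems 4.5 (Ball-DP), 4.8 (Ball-RDP) and 4.9 (direct Gaussian). Whenever one of them certifies $(r,m,\gamma)$-robustness, the mechanism is pairwise certified. This follows, respectively, by integrating the DP inequality over the level sets of $\varphi$, by Hölder's inequality, and by the Neyman–Pearson lemma. In particular, Definition 2.2 covers every $(r,\varepsilon,\delta)$-Ball-DP mechanism with $e^\varepsilon/m+\delta\le\gamma$.

**Noise level.** For an arbitrary mechanism, define
$$\operatorname{noise}(M)=\lambda n\,\sup_D\Big(\frac{\mathbb E\|M(D)-\widehat\theta(D)\|^2}{kd}\Big)^{1/2}.$$
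The *Gaussian release at level $s$* adds $\mathcal N(0,\sigma^2I_{kd})$ to $\widehat\theta(D)$, with $\sigma=s/(\lambda n)$. Its noise level is $s$.

Let $s^\star$ be the infimum of $\operatorname{noise}(M)$ over robust mechanisms, and $s^{\rm pair}$ the infimum over pairwise-certified ones. "For all large $n$" means beyond a threshold depending on all other parameters.

**Gaussian testing.** For $\mu,t\ge0$, put
$$B_\mu(t)=\Phi\big(\Phi^{-1}(\min\{t,1\})+\mu\big).$$
This function is concave and nondecreasing in $t$. If Gaussian laws $P,Q$ have covariance $\sigma^2I$ and means at most $\mu\sigma$ apart, then
$$P(E)\le B_\mu(Q(E))\quad\text{for every event }E. \tag{1}$$
A half-space attains equality when the distance is $\mu\sigma$ (MG, Lemma B.1 and the proof of Theorem 4.9). Cauchy–Schwarz applied to that half-space gives
$$B_\mu(t)\le\big(te^{\mu^2}\big)^{1/2}. \tag{2}$$
In this notation, MG's direct certificate at level $s$ is $B_{L_zr/s}(\kappa)$.

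## 3 Tube Certificates: Comparing with Many Reference Models

MG compare every candidate with one reference model. We let each candidate use a nearby model from a reference set, and pay for that set by inflating the baseline.

**Lemma 3.1 (Many references).** Consider the release $f(Z)+\mathcal N(0,\sigma^2I)$. Suppose $f(z)$ is within distance $\mu\sigma$ of a set $\mathcal C$ for every $z\in\mathcal B(u,r)$. Then every attack succeeds with probability at most $B_\mu(\kappa V)$, where

- $V=|\mathcal C|$ if $\mathcal C$ is finite;
- $V=1+L/(\sqrt{2\pi}\,\sigma)$ if $\mathcal C$ is a Lipschitz curve of length $L$.

The next lemma identifies good reference sets.

**Lemma 3.2 (Factorization through the residual).** For each $D^-$ there is a $1/(\lambda n)$-Lipschitz map $T$ such that
$$\widehat\theta(D^-\cup\{z\})=T(\alpha_zx^\top)\qquad\text{for every }z=(x,y).$$
Here $\alpha_z$ is the residual of $z$ at that minimizer, defined by a suitable subgradient if the loss is nonsmooth.

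Both lemmas are proved in Appendix A. Note that $T(0)$ is itself a minimizer, obtained by taking $x=0$.

**Theorem 3.3 (Tube certificate).** Consider a margin head with $1$-Lipschitz $\phi$, such as the logistic or hinge loss. For all $n,d,\lambda$, every attack on the Gaussian release at level $s$ succeeds with probability at most
$$B_{r/s}\Big(\kappa\Big(1+\frac1{\sqrt{2\pi}\,s}\Big)\Big).$$

*Proof.* Let $u=(x_0,y)$, and let $\mathcal C$ be the curve $t\mapsto T(tyx_0^\top)$, $0\le t\le1$. Its length is at most $1/(\lambda n)$. Since $y\alpha_z\in[0,1]$, the point $T(\alpha_zx_0^\top)$ lies on $\mathcal C$, and it is within $r/(\lambda n)$ of $T(\alpha_zx^\top)$. Apply Lemma 3.1. ∎

Thus $L_z$ is replaced by $1$, at the cost of a factor in the baseline that is only linear in $1/s$.

## 4 Minimax Noise over All Mechanisms

The lower bounds in this section allow biased mechanisms and data-dependent noise. They use only uniform priors on finite candidate lists.

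### 4.1 The exact constant for margin heads

For a smooth margin head and $\beta\in[0,1]$, let $w(\beta)$ be the unique solution of $\lambda w=\beta a(\beta w)$. Define
$$R_\lambda=\max_{0\le\beta\le1}w(\beta),\qquad\Gamma(r)=\max_{0\le t\le r}\;t\;a\big(-R_\lambda\sqrt{1-t^2}\big).$$
Appendix C.1 shows that $R_\lambda$ is the largest possible norm of a minimizer.

**Theorem 4.1 (Exact minimax noise).** Fix a smooth margin head, $\lambda$, $r$, $\gamma$, and $\zeta\in(0,1)$. There is $C$ such that, for $m\ge C$, $d\ge C\log m$ and all large $n$,
$$(1-\zeta)\frac{\sqrt{1-\gamma}\;\Gamma(r)}{\sqrt{2\log m}}\le s^\star\le(1+\zeta)\frac{\sqrt{1-\gamma}\;\Gamma(r)}{\sqrt{2\log m}} .$$
The Gaussian release at level $(1+\zeta)\Gamma(r)/\sqrt{2\log m}$ is $(r,m,\gamma)$-robust.

The proof is in Appendix C. The factor $\sqrt{1-\gamma}$ is gained by omitting the noise with probability almost $\gamma$. For small $\gamma$, plain Gaussian output perturbation is therefore essentially optimal.

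### 4.2 Finite candidate lists and several classes

At moderate $m$, the length of the tube also matters. The next theorem describes the transition.

**Theorem 4.2 (Minimax noise for softmax).** For each $\gamma\in(0,1)$ there is $C=C(\gamma)$ with the following property. Consider the softmax head with
$$K\ge2,\qquad\lambda\le\frac1{2K\log(K+1)},\qquad\log m\ge CK,\qquad d\ge C\log m .$$
Put $\omega_K=\min\{1,\frac rK\sqrt{(\log K)/\lambda}\}$, and let $s_0>0$ solve
$$(K-1)\log\Big(1+\frac{\omega_K}{Ks_0}\Big)+\frac{r^2}{s_0^2}=\log m. \tag{3}$$
Then $s_0/C\le s^\star\le Cs_0$ for all large $n$, and a Gaussian release attains the upper bound.

The proof is in Appendix D. The first term of (3) counts information carried by the residual, and the second counts information carried directly by the embedding. The candidates in the lower bound are $r/4$-separated. It therefore also applies to Euclidean reconstruction at every tolerance $\eta<r/8$.

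### 4.3 The price of Ball-DP

For a smooth margin head, define
$$\Lambda(r)=\sqrt{1-r^2/4}\;\big(a(-rR_\lambda/2)-a(rR_\lambda/2)\big).$$
While $\Gamma$ measures the size of the slope, $\Lambda$ measures its variation.

**Theorem 4.3 (Pairwise certificates pay for curvature).** For $\gamma,\zeta\in(0,1)$ there is $C=C(\gamma,\zeta)$ such that, for every smooth margin head, $m\ge C$, $d\ge C\log m$ and all large $n$,
$$s^{\rm pair}\ge(1-\zeta)\frac{\sqrt{1-\gamma}\;\Lambda(r)}{\sqrt{2\log m}} .$$

**Corollary 4.4 (Logistic regression).** Consider the logistic head with $\lambda\le1/10$, and put $\omega=\min\{1,r/\sqrt\lambda\}$. For $m\ge C(\gamma)$, $d\ge C(\gamma)\log m$ and all large $n$,
$$s^\star\asymp\frac\omega m+\frac r{\sqrt{\log(2+rm/\omega)}},\qquad s^{\rm pair}\asymp\frac\omega{\sqrt{\log m}},$$
with constants depending only on $\gamma$. If also $m\ge1/\lambda$, then $s^{\rm pair}/s^\star\asymp\min\{1/r,1/\sqrt\lambda\}$.

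The proofs are in Appendices C.4 and D.4. The necessary noise initially falls like $1/m$, while pairwise certificates only let it fall like $1/\sqrt{\log m}$.

## 5 Technical Statements for the Individual Heads

The defining equation of $w$ gives $\lambda w^2=ta(t)$ with $t=\beta w$. Hence $\lambda R_\lambda^2=\max_{t\ge0}ta(t)$, provided the maximizing $t$ is at most the resulting value of $R_\lambda$.

**Logistic head.** The maximum of $t/(1+e^t)$ is $0.2784\ldots$, attained at $t=1.2784\ldots$. For $\lambda\le1/6$ this gives
$$R_\lambda=\frac{0.5276\ldots}{\sqrt\lambda},\qquad\frac r2\le\Gamma(r)\le r,\qquad\Lambda(r)=\sqrt{1-r^2/4}\,\tanh\frac{rR_\lambda}4 .$$
Moreover $\Gamma(r)\to r$ as $\lambda\to0$. So the coefficient of $r$ in Theorem 3.3 cannot be reduced.

As an illustration, take $\lambda=10^{-4}$, $r=0.05$, $m=10^6$ and $\gamma=0.01$.

| Gaussian calibration | Level $s$ |
|---|---|
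| MG's direct certificate with $L_z=1+1/(4\lambda)$, their constant without an intercept | about $51.5$ |
| The same certificate with the true sensitivity, which is at least $(\Lambda(r)-o(1))/(\lambda n)$ by (4) below | at least $0.23$ |
| Theorem 3.3 | $0.028$ suffices |

**Squared-hinge head.** The maximum of $2t(1-t)_+$ is $1/2$, attained at $t=1/2$. For $\lambda\le2$ and $r\le1/\sqrt2$,
$$R_\lambda=\frac1{\sqrt{2\lambda}},\qquad\Gamma(r)=2r+r\sqrt{2(1-r^2)/\lambda}.$$
MG use $L_zr=2r+4r\sqrt{2/\lambda}$. Asymptotically, no mechanism improves on their direct Gaussian calibration by more than a factor $4/\sqrt{(1-r^2)(1-\gamma)}$.

**Intercepts.** MG append a constant coordinate for the logistic and softmax heads. This multiplies the length term in Theorem 3.3 by $\sqrt2$ and changes only constants in the upper bounds of Theorem 4.2 and Corollary 4.4. The lower-bound proofs carry over because their base datasets have minimizers with zero intercept. For logistic regression with an intercept, the constant in Theorem 4.1 thus lies between $\Gamma(r)$ and $r$.

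**Excess risk.** By strong convexity, a mechanism of noise level $s$ has worst-case expected excess objective at least $kds^2/(2\lambda n^2)$. If the residual is $L$-Lipschitz, the Gaussian release has excess at most $k\sigma^2(\lambda d+L)/2$. This is $1+L/(\lambda d)$ times the lower bound. Our results therefore also determine the minimax excess objective when $\lambda d\gg L$.

## 6 Related Work

**Reconstruction certificates.** Balle et al. (2022) introduced reconstruction robustness. They also used the stationarity identity behind Lemma 3.2 to attack generalized linear models. Their converse from robustness to DP uses two-point priors, which Definition 2.1 excludes for large $m$. Hayes et al. (2023), Kaissis et al. (2023) and Kulynych et al. (2025) developed certificates based on hypothesis testing. Ball-DP, Ball-ReRo and the constants $L_z$ are due to MG, who build on output perturbation (Chaudhuri et al., 2011). Lemma 3.1 extends the averaging argument in MG's Theorem 4.9.

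**Sharp thresholds and optimal noise.** Cairney-Leeming et al. (2026) show that reconstruction from output-perturbed linear regression becomes possible when the concentrated-DP budget reaches the order of the dimension. They use global adjacency, and their attack targets that mechanism. Wei et al. (2026) prove that, for small $\delta$, Gaussian noise is asymptotically optimal among additive $(\varepsilon,\delta)$-DP mechanisms. Their analysis uses random rotations and mixtures of noise scales. Our lower bounds assume only robustness and cover nonadditive mechanisms.

**Guarantees beyond sensitivity.** Guo et al. (2022) bound the error of unbiased reconstruction through the trace of the Fisher information, which already discounts a single sensitive direction. Our certificate covers all attacks and all ball-supported priors. The quantity $V$ in Lemma 3.1 bounds an integral due to Shtarkov (1987), whose logarithm is the maximal leakage of Issa et al. (2020). Mourtada (2023) characterizes its Gaussian version through covering numbers and local widths. The estimate for curves is a classical tube argument in the style of Hotelling (1939).

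**Lower-bound techniques.** The principle that an accurate release cannot hide many independent records underlies reconstruction and tracing attacks (Dinur and Nissim, 2003; Dwork et al., 2015). We combine it with standard information inequalities and the random spherical codes of Shannon (1959).

## 7 Summary and Future Directions

For large candidate lists, the noise needed against local reconstruction is set by the slope of the loss. Gaussian output perturbation essentially attains the optimum, but for logistic regression a pairwise certificate cannot show this.

The advantage over Ball-DP requires small $r$ and small $\lambda$. We claim no substantial advantage when $r$ is comparable to the embedding norm. The lower bounds concern worst-case datasets and large $n$. For logistic and softmax heads, the proofs need $n$ polynomial in $d$, $1/\lambda$ and $1/r$, and in Theorem 4.3 also polynomial in $m$. Smaller samples, softmax with $K\gg\log m$, and releases of whole training transcripts are not treated here.

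## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S&P, 2022.
- M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- C. Guo, B. Karrer, K. Chaudhuri, L. van der Maaten. Bounding training data reconstruction in private (deep) learning. ICML, 2022.
- J. Hayes, S. Mahloujifar, B. Balle. Bounding training data reconstruction in DP-SGD. NeurIPS, 2023.
- H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.*, 1939.
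- I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.
- G. Kaissis, J. Hayes, A. Ziller, D. Rueckert. Bounding data reconstruction attacks with the hypothesis testing interpretation of differential privacy. arXiv:2307.03928, 2023.
- B. Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. NeurIPS, 2025.
- J. Margaryan, N. Gupta. Ball differential privacy: How to mitigate data reconstruction with less noise. arXiv:2607.04209, 2026.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 1959.
- Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.
- Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. ICML, 2026.

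## Ethics considerations

The attacks use constructed datasets and no personal data. The reduced noise is justified only when the assumed bound on the adversary's baseline is credible.

## Appendix A: Proofs for the Tube Certificate

### A.1 Proof of Lemma 3.1

Let $Q_c=\mathcal N(c,\sigma^2I)$, with density $p_c$. Let $\nu$ be the measure with density $\sup_{c\in\mathcal C}p_c$.

We first show that $\nu$ has total mass at most $V$. This is immediate for finite $\mathcal C$. For a curve $c(t)$, $0\le t\le1$,
$$\sup_tp_{c(t)}(\theta)\le p_{c(0)}(\theta)+\int_0^1\big(\partial_tp_{c(t)}(\theta)\big)_+\,dt .$$
With $\xi\sim\mathcal N(0,\sigma^2I)$,
$$\int\big(\partial_tp_{c(t)}(\theta)\big)_+\,d\theta=\frac{\mathbb E\langle\xi,c'(t)\rangle_+}{\sigma^2}=\frac{\|c'(t)\|}{\sqrt{2\pi}\,\sigma}.$$
Integrating over $t$ gives the mass bound.

Fix an attack, and let $E_z$ be the set of releases on which its guess succeeds for $z$. For each $z$, take $c\in\mathcal C$ within $\mu\sigma$ of $f(z)$. By (1),
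$$Q_{f(z)}(E_z)\le B_\mu(Q_c(E_z))\le B_\mu(\nu(E_z)).$$
For a fixed release $\theta$ the guess is fixed, so $\Pr_Z[\theta\in E_Z]\le\kappa$. Tonelli's theorem gives $\mathbb E\,\nu(E_Z)\le\kappa V$. Jensen's inequality completes the proof. ∎

### A.2 Proof of Lemma 3.2

Let $F^-$ be the objective with the hidden record's term omitted, still normalized by $n$. Let $T(A)$ minimize $F^-(\theta)-\langle A,\theta\rangle/n$. It is characterized by $A/n\in\partial F^-(T(A))$. Strong convexity gives
$$\lambda\|T(A)-T(A')\|^2\le\tfrac1n\langle A-A',\,T(A)-T(A')\rangle,$$
so $T$ is $1/(\lambda n)$-Lipschitz. The optimality condition for the full objective is $\alpha_zx^\top/n\in\partial F^-(\widehat\theta)$, which says that $\widehat\theta=T(\alpha_zx^\top)$. ∎

## Appendix B: Reducing Any Mechanism to Independent Noise

A *design* has two parts.

- A finite *base dataset* $D_0$, whose embeddings are supported on the first $d_0$ coordinates. Write $\theta_0=\widehat\theta(D_0)$.
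- A random variable $U$ that specifies a list of records $z_j(U)$ of fixed finite length.

Let $J$ be a uniform index independent of $U$, and put $Z=z_J(U)$. Split embeddings as $x=(g,v)\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$. The *signal* of $z=(x,y)$ is
$$S(z)=\alpha(\theta_0x,y)\,v^\top .$$

**Lemma B.1.** Fix a smooth head, a design, $s>0$ and $\varepsilon_0\in(0,1]$. For all large $n$ and every $M$ with $\operatorname{noise}(M)\le s$, there exist

- a position, a random remainder $D^-$ and auxiliary randomness $G$, with $(D^-,G)$ independent of $(U,J)$;
- a statistic $Y$ computed from $M(D^-\cup\{Z\})$, $D^-$ and $G$;
- a random matrix $\Xi$, independent of $(U,J)$, with $\mathbb E\|\Xi\|^2\le(1+\varepsilon_0)kds^2$,

such that the laws of $(U,J,Y)$ and $(U,J,S(Z)+\Xi)$ are within $\varepsilon_0$ in total variation.

*Proof.* Put $N=\lceil kd/\varepsilon_0^3\rceil$. Form $D$ from $N$ independent records $Z_i=z_{J_i}(U_i)$, and fill the other positions by cycling through $D_0$.

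Each record contributes its loss gradient plus $\lambda\theta_0$ to $n\nabla F_D(\theta_0)$. These contributions are uniformly bounded and sum to zero over each complete copy of $D_0$. By strong convexity,
$$\|\widehat\theta(D)-\theta_0\|=O\Big(\frac{N+|D_0|}{\lambda n}\Big).$$

Let $[\theta]$ denote the last $d-d_0$ columns of $\theta$. Only the $Z_i$ contribute to the optimality condition for these columns. Since the residual is Lipschitz,
$$\lambda n[\widehat\theta(D)]=\sum_{i\le N}\alpha(\widehat\theta(D)x_i,y_i)\,v_i^\top=\sum_{i\le N}S(Z_i)+O\Big(\frac{N(N+|D_0|)}{\lambda n}\Big), \tag{4}$$
uniformly in the $Z_i$. Hence, for large $n$, the matrix $X=\lambda n[M(D)]-\sum_iS(Z_i)$ satisfies
$$\mathbb E\|X\|^2\le(1+\varepsilon_0/2)kds^2 .$$

Let $G$ be independent Gaussian noise in the same space, with variance $\tau^2=\varepsilon_0s^2/2$ per coordinate. Then $\mathbb E\|X+G\|^2\le(1+\varepsilon_0)kds^2$. Independence of the pairs $(U_i,J_i)$ and data processing give
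$$\sum_{i\le N}I(U_i,J_i;X+G)\le I(X;X+G)\le\frac{\mathbb E\|X\|^2}{2\tau^2}\le\frac{2kd}{\varepsilon_0}.$$
The middle step bounds mutual information by the expected divergence of $\mathcal N(X,\tau^2I)$ from $\mathcal N(0,\tau^2I)$.

So some index $i$ has $I(U_i,J_i;X+G)\le2\varepsilon_0^2$. By Pinsker's inequality, $(U_i,J_i,X+G)$ is within $\varepsilon_0$ in total variation of $(U_i,J_i,\Xi)$, where $\Xi$ is an independent copy of $X+G$. Hide record $i$ and set
$$Y=\lambda n[M(D)]-\sum_{j\le N,\ j\ne i}S(Z_j)+G=S(Z_i)+X+G.\qquad∎$$

**Corollary B.2.** In the setting of Lemma B.1, suppose each list almost surely consists of $m$ distinct records in one ball of radius $r$. Suppose a decoder recovers $J$ from $(U,S(Z)+\Xi)$ with probability greater than $\gamma+\varepsilon_0$, for every $\Xi$ as in the lemma. Then $s^\star\ge s$ for all large $n$.

*Proof.* If $\operatorname{noise}(M)\le s$, the decoder recovers $J$ from $(U,Y)$ with probability greater than $\gamma$. This remains true for some fixed value of $(U,D^-,G)$. Given that value, $J$ is still uniform. We obtain an exact-identification attack with baseline $1/m$, so $M$ is not robust. ∎

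## Appendix C: Proofs for Margin Heads

### C.1 The norm of a minimizer

Suppose $R=\|\widehat\theta(D)\|>0$, and let $t_i=y_i\widehat\theta(D)x_i$. Taking the inner product of the optimality condition with $\widehat\theta(D)$ gives
$$\lambda R^2=\frac1n\sum_it_ia(t_i).$$
Some $i$ therefore has $t_ia(t_i)\ge\lambda R^2$. Then $t_i=\beta R$ with $\beta\in(0,1]$, and $\lambda R\le\beta a(\beta R)$. The map $w\mapsto\lambda w-\beta a(\beta w)$ is increasing, so $R\le w(\beta)\le R_\lambda$.

Conversely, choose $\beta$ with $w(\beta)=R_\lambda$. The dataset
$$D_0=\{(\beta e_1,+1),\ (-\beta e_1,-1)\} \tag{5}$$
has minimizer $\theta_0=R_\lambda e_1^\top$.

### C.2 Upper bound in Theorem 4.1

Let $a$ be $L$-Lipschitz and put $A=a(-R_\lambda)$. By C.1, $|\alpha_z|\le A$.

Fix $D^-$ and $u=(x_0,y)$. Let $\Pi$ be the orthogonal projection onto the span of $x_0$ and $T(0)^\top$. For $z=(x,y)\in\mathcal B(u,r)$, put $t=\|x-\Pi x\|$. Then $t\le r$ and $|T(0)x|\le R_\lambda\sqrt{1-t^2}$.

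By Lemma 3.2, the minimizer that includes $z$ is within $A/(\lambda n)$ of $T(0)$. Therefore
$$\|\alpha_z(x-\Pi x)\|\le t\Big(a\big(-R_\lambda\sqrt{1-t^2}\big)+\frac{LA}{\lambda n}\Big)\le\Gamma(r)+\frac{LA}{\lambda n}.$$

The vector $\alpha_z\Pi x$ lies in a disc of radius $A$ and dimension at most two. Take a $(1/\log m)$-net of this disc with $O(\log^2m)$ points, and let $\mathcal C$ be its image under $T$. As $m,n\to\infty$, Lemma 3.1 bounds the success probability at level $s$ by
$$\Phi\Big(-(1-o(1))\sqrt{2\log m}+\frac{\Gamma(r)+o(1)}s\Big).$$
This tends to zero, uniformly over instances, when $s\ge s_1:=(1+\zeta/2)\Gamma(r)/\sqrt{2\log m}$.

Now fix $\gamma'<\gamma$. Release $\widehat\theta(D)$ exactly with probability $\gamma'$, and otherwise use the Gaussian release at level $s_1$. Every attack succeeds with probability at most $\gamma'+o(1)$, and the noise level is $\sqrt{1-\gamma'}\,s_1$. Taking $\gamma'$ close to $\gamma$ gives the upper bound. ∎

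### C.3 Lower bound in Theorem 4.1

We first prove two estimates that are also used in C.4. For $\Delta>0$, set
$$s^2=\frac{(1-\zeta)^2(1-\gamma)\Delta^2}{2\log m},\qquad b^2=\frac{(1-\zeta)\,d\,\Delta^2}{2\log m}. \tag{6}$$
Below, $o(1)$ refers to $m\to\infty$, $d/\log m\to\infty$ and $\varepsilon_0\to0$, and is uniform in $\Delta$. In this limit $\Delta/b\to0$.

Let $v$ be uniform on the unit sphere of $\mathbb R^{d-1}$. For a unit vector $e$ and $t\ge0$, the spherical cap bound states that $\Pr[\langle e,v\rangle\ge t]\le e^{-(d-1)t^2/2}$ (Ball, 1997, Lemma 2.2).

Let $\Xi$ be independent of $v$ with $\mathbb E\|\Xi\|^2\le(1+\varepsilon_0)ds^2$. Markov's inequality gives
$$\Pr[\|\Xi\|>b]\le(1+\varepsilon_0)(1-\zeta)(1-\gamma).$$
Given $\|\Xi\|\le b$, the cap bound shows that $\langle\Xi,v\rangle\le-\zeta\Delta/4$ has probability at most $\exp(-(d-1)\zeta^2\Delta^2/(32b^2))=o(1)$. Thus
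$$\Pr\big[\|\Xi\|\le b,\ \langle\Xi,v\rangle>-\zeta\Delta/4\big]\ge\gamma+\zeta(1-\gamma)-o(1). \tag{7}$$
For any fixed $w$ with $\|w\|\le b+\Delta$, the cap bound also gives
$$\Pr\big[\langle w,v\rangle>(1-\zeta/4)\Delta\big]\le m^{-(1-\zeta/4)^2/(1-\zeta)+o(1)}=o(1/m), \tag{8}$$
because $(1-\zeta/4)^2>1-\zeta$.

Now take $\Delta=\Gamma(r)$, $\varepsilon_0=1/\log m$ and the base (5). Let $t\in(0,r]$ attain the maximum defining $\Gamma(r)$. Let $U=(v_1,\dots,v_m)$ consist of independent uniform unit vectors in $\mathbb R^{d-1}$, and put
$$z_j=\big((-\sqrt{1-t^2},\,tv_j),\,+1\big).$$
These records are almost surely distinct and lie within $r$ of $((-\sqrt{1-t^2},0),+1)$. Their signals are $\Delta v_j$.

Given $Y=\Delta v_J+\Xi$, output the index maximizing $\langle Y,v_j\rangle$. On the event in (7) with $v=v_J$, the true score exceeds $(1-\zeta/4)\Delta$, and $\|Y\|\le b+\Delta$. Given $J$, the other $v_j$ are independent of $(v_J,\Xi)$. By (8) and a union bound, one of their scores exceeds this threshold with probability $o(1)$.

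The decoder therefore succeeds with probability at least $\gamma+\zeta(1-\gamma)-o(1)$, which eventually exceeds $\gamma+\varepsilon_0$. Apply Corollary B.2. ∎

### C.4 Proof of Theorem 4.3

We may assume $\Delta=\Lambda(r)>0$. Define $s$ and $b$ by (6), and suppose $M$ is pairwise certified with $\operatorname{noise}(M)\le s$. For all $r$-adjacent $D,D'$ and all tests $\varphi$,
$$\mathbb E\,\varphi(M(D))\le\gamma+m\,\mathbb E\,\varphi(M(D')). \tag{9}$$
Indeed, if $m\,\mathbb E\,\varphi(M(D'))>1$, apply Definition 2.2 to $\varphi$ divided by this number. Otherwise apply it to $\varphi$.

Use the base (5). Let $U=v$ be a uniform unit vector, and consider the two records
$$z_0=\big((r/2,\ \sqrt{1-r^2/4}\;v),+1\big),\qquad z_1=\big((-r/2,\ \sqrt{1-r^2/4}\;v),+1\big).$$
They are at distance $r$, and $S(z_1)-S(z_0)=\Delta v$. Apply Lemma B.1 with $\varepsilon_0=m^{-2}$. Let the test accept when
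$$\|Y-S(z_1)\|\le b\quad\text{and}\quad\langle Y-S(z_1),v\rangle>-\zeta\Delta/4 .$$

First suppose $Y=S(z_J)+\Xi$. Given $J=1$, the acceptance probability is bounded below by (7). Given $J=0$, acceptance forces $\|\Xi\|\le b+\Delta$ and $\langle\Xi,v\rangle>(1-\zeta/4)\Delta$. By (8), this has probability $o(1/m)$.

For the actual statistic $Y$, each conditional probability changes by at most $2m^{-2}$. Averaging (9) over $(v,D^-,G)$ now gives
$$\gamma+\zeta(1-\gamma)-o(1)\le\gamma+o(1).$$
This is a contradiction once $m$ and $d/\log m$ exceed a constant depending only on $\gamma$ and $\zeta$. ∎

## Appendix D: Proofs for the Softmax Head

Write
$$X=\frac{\omega_K}{Ks_0},\qquad h_1=k\log(1+X),\qquad h_2=\frac{r^2}{s_0^2},$$
so that $h_1+h_2=\log m$. We use $K\le2k$, and the bound $(2\pi e/j)^{j/2}$ on the volume of the unit ball of $\mathbb R^j$.

Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, and hence also from $\ell_2$ to $\ell_2$. Indeed, at output $p$, its derivative in direction $t$ has $\ell_1$-norm $\sum_jp_j|t_j-\langle p,t\rangle|$. This is at most the standard deviation of $t$ under $p$, which is at most $\|t\|_\infty$.

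### D.1 A covering lemma

**Lemma D.1.** Let $\|W\|\le\sqrt{2(\log K)/\lambda}$ and $\mathcal P=\{\operatorname{softmax}(Wx):\|x-x_0\|\le r\}$. For every $\tau>0$, the set $\mathcal P$ is covered by at most
$$e^{7k}\Big(1+\frac{\omega_K}{K\tau}\Big)^k$$
Euclidean balls of radius $\tau\sqrt K$ whose centres have coordinate sum one.

*Proof.* **Step 1.** We cover $\mathcal P$ by at most $(2\pi e)^k$ $\ell_1$-balls of radius $3\omega_K$ centred in $\mathcal P$. If $\omega_K=1$, one ball suffices.

Otherwise put $\varrho=\sqrt2\,K\omega_K$. The logits $Wx$ fill a possibly degenerate ellipsoid in $\mathbb R^K$, with semiaxes $\sigma_j$ satisfying $\sum_j\sigma_j^2\le\varrho^2$. Choose a maximal subset of it with pairwise $\ell_\infty$-distances greater than $2\varrho/K$.

The cubes of side $2\varrho/K$ around these points are disjoint and lie within Euclidean distance $\varrho/\sqrt K$ of the ellipsoid. Comparing support functions, they lie in the concentric ellipsoid with semiaxes $(2\sigma_j^2+2\varrho^2/K)^{1/2}$. By the AM–GM inequality, its volume is at most
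$$(4\varrho^2/K)^{K/2}(2\pi e/K)^{K/2}=(2\varrho/K)^K(2\pi e)^{K/2}.$$
So there are at most $(2\pi e)^{K/2}\le(2\pi e)^k$ points. By maximality, their softmax images cover $\mathcal P$ at $\ell_1$-radius $2\varrho/K\le3\omega_K$.

**Step 2.** Let $q\in\mathcal H$ with $\|q\|_1\le3\omega_K$. Round each partial sum of $q$ to the nearest multiple of $\tau$. Taking differences gives $q'\in\mathcal H\cap\tau\mathbb Z^K$ with $\|q-q'\|_\infty\le\tau$. Hence $\|q-q'\|\le\tau\sqrt K$, and $\|q'\|_1/\tau\le N_1:=\lfloor3\omega_K/\tau\rfloor+K$.

Such a $q'$ is determined by its first $k$ coordinates. The number of possibilities is at most
$$2^k\binom{N_1+k}k\le\Big(\frac{2e(N_1+k)}k\Big)^k\le(12e)^k\Big(1+\frac{\omega_K}{K\tau}\Big)^k .$$
Multiply the two counts and use $24\pi e^2<e^7$. ∎

### D.2 Upper bound in Theorem 4.2

Set $c_1=1+2\log(1/\gamma)$, $c_2=2e^{7+c_1}$ and $\tau=c_2s_0$. Fix $D^-$ and $u=(x_0,y)$, and put $W=T(0)$. Comparing the objective with its value at zero gives $\lambda\|W\|^2/2\le\log K$, so Lemma D.1 applies. Let $V$ be the size of the resulting cover. We claim that
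$$V/m\le\exp(-h_2/2-c_1k). \tag{10}$$

- If $X\ge c_2$, then $\log V\le7k+k\log(2X/c_2)\le h_1-c_1k$, which gives (10).
- If $X<c_2$, then $h_2\ge\log m-k\log(1+c_2)\ge2(7+c_1)k$ for large $C$. Since $\log V\le7k+h_1$, (10) follows again.

Take $n$ so large that $\sqrt2/(\lambda n)\le\tau\sqrt K$. Every residual has norm at most $\sqrt2$. By Lemma 3.2, $\alpha_z$ is within $\sqrt2/(\lambda n)$ of $e_y-\operatorname{softmax}(Wx)$. Hence, for some centre $p$ of the cover,
$$\|\alpha_zx^\top-(e_y-p)x_0^\top\|\le\sqrt2\,r+2\tau\sqrt K .$$

Apply Lemma 3.1 at level $s=4\tau$, with references $T((e_y-p)x_0^\top)$. Its parameter satisfies
$$\mu^2\le\frac{4r^2+16\tau^2k}{16\tau^2}\le\frac{h_2}2+k .$$
By (2) and (10), every attack succeeds with probability at most $e^{-(c_1-1)k/2}=\gamma^k\le\gamma$. Thus $s^\star\le4c_2s_0$. ∎

### D.3 Lower bound in Theorem 4.2

**The base.** Let $P=I-\mathbf 1\mathbf 1^\top/K$, and put
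$$\beta=\sqrt{2K\lambda\log(K+1)}\le1,\qquad R=\frac\beta{2K\lambda}.$$
Take $d_0=K$ and $D_0=\{(\beta e_c,c):1\le c\le K\}$. Then $\theta_0=(RP,0)$.

To check this, note that $R\beta=\log(K+1)$. Record $c$ therefore has softmax output $e_c/2+\mathbf 1/(2K)$ and residual $Pe_c/2$. The optimality condition reads $\lambda RP=\beta P/(2K)$, which holds.

**A code for the residual.** Let $\mathcal Q=\{q\in\mathcal H:\|q\|_\infty\le\omega_K/8\}$. For $q\in\mathcal Q$, define $g(q)\in\mathbb R^K$ by $g(q)_c=R^{-1}\log(1+q_c)$. Then
$$\operatorname{softmax}(RPg(q))=\frac{\mathbf 1+q}K,\qquad\|g(q)\|\le\frac{\omega_K\sqrt K}{4R}\le\frac r2 .$$

The set $\mathcal Q$ contains every $q\in\mathcal H$ whose partial sums lie in $[-\omega_K/16,\omega_K/16]$. The map from the first $k$ coordinates to the first $k$ partial sums has determinant one. So $\mathcal Q$ has $k$-dimensional volume at least $(\omega_K/8)^k$.

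Put $\varrho=s_0/120$. Choose a maximal $\mathcal Q_0\subset\mathcal Q$ for which the points $q/K$ are $\varrho\sqrt k$-separated. Balls of this radius have volume at most $(5\varrho)^k$ and cover $\mathcal Q/K$. Hence
$$|\mathcal Q_0|\ge\max\{1,(3X)^k\}.$$

**A code for the embedding.** By the same volume comparison, the unit ball of $\mathbb R^j$ contains a $\frac12$-separated set of size $2^j$. Let $\mathcal W$ be such a set for $j=j_1:=\lfloor4h_2\rfloor$. Then $|\mathcal Q_0||\mathcal W|\ge m$, by two cases.

- If $X\ge2$, then $|\mathcal Q_0|\ge2e^{h_1}$ and $|\mathcal W|\ge e^{h_2}/2$.
- If $X<2$, then $h_1\le k\log3$, so $h_2\ge h_1+1$ for large $C$. Thus $|\mathcal W|\ge e^{2h_2-1}\ge m$.

**The candidates.** Choose $m$ distinct pairs $(q_j,w_j)\in\mathcal Q_0\times\mathcal W$. Also choose $\frac12$-separated points $w_1',\dots,w_m'$ in the unit ball of $\mathbb R^{j_2}$, where $j_2=\lceil\log_2m\rceil$. These serve only to separate the candidates.

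For large $C$ we have $1+j_1+j_2\le d-K$ and $d-K\ge d/2$. Let $O$ be a uniformly random linear isometry from $\mathbb R^{1+j_1+j_2}$ into $\mathbb R^{d-K}$, and let $y$ be an independent uniform label. With $U=(O,y)$, set
$$z_j=\Big(\big(g(q_j),\ \tfrac12O(1,rw_j,rw_j')\big),\ y\Big).$$
These embeddings have squared norm at most $1/4+3r^2/4\le1$. They are $r/4$-separated and lie within $\sqrt3\,r/2$ of $(0,\frac12Oe_1)$. At $\theta_0$, the residual of $z_j$ is $\alpha_j=Pe_y-q_j/K$, and its $y$-th entry is at least $1/4$.

**Decoding.** Let $s=s_0/C$ and $\varepsilon_0=(1-\gamma)/2$. For $Y=S(z_J)+\Xi$, with $\Xi$ as in Lemma B.1,
$$YO=\tfrac12\,\alpha_J\,(1,rw_J,rw_J')^\top+\Xi O .$$
Each column of $\Xi O$ has second moment $\mathbb E\|\Xi\|^2/(d-K)\le4ks^2$.

First decode $q_J$ by nearest neighbour from the first column. Its possible noiseless values are $\varrho\sqrt k/2$-separated. By Markov's inequality, the error probability is at most $64s^2/\varrho^2$.

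Next decode $w_J$ from row $y$ of the following $j_1$ columns. Given $q_J$, the possible noiseless values are $r/16$-separated. Since $y$ is uniform and independent of $(\Xi,O)$, the noise there has second moment at most $4j_1s^2\le16r^2s^2/s_0^2$. Its norm reaches $r/32$ with probability at most $2^{14}s^2/s_0^2$.

The pair $(q_J,w_J)$ determines $J$. The total error probability is at most $(64\cdot120^2+2^{14})/C^2$, which is less than $(1-\gamma)/2$ for large $C$. Corollary B.2 gives $s^\star\ge s_0/C$. ∎

### D.4 Proof of Corollary 4.4

The matrix with rows $\theta/2$ and $-\theta/2$ identifies logistic regression at regularization $\lambda$ with two-class softmax at regularization $2\lambda$. Noise levels change by a factor $\sqrt2$. Since $2\lambda\le1/(4\log3)$, Theorem 4.2 applies, with $\omega_2\asymp\omega\ge r$.

Put $\mu=r/s_0$. Equation (3) becomes
$$\Big(1+\frac{\mu\,\omega_2}{2r}\Big)e^{\mu^2}=m .$$
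For large $m$, the term $\mu\omega_2/r$ is bounded away from zero, since otherwise both factors would be bounded. Hence $\mu e^{\mu^2}\asymp rm/\omega$, so
$$\mu\asymp\min\Big\{\frac{rm}\omega,\ \sqrt{\log(2+rm/\omega)}\Big\}.$$
This gives the formula for $s^\star$.

The lower bound on $s^{\rm pair}$ follows from Theorem 4.3, because $\Lambda(r)\asymp\omega$ by Section 5.

For the upper bound we use MG's Lemma A.1. It bounds $\lambda n$ times the sensitivity by the largest change of a record's loss gradient under an allowed substitution, over a set containing all minimizers. On $\|\theta\|\le R_\lambda$ the logistic residual changes by at most $\min\{1,rR_\lambda/4\}$. So the gradient changes by at most $r+\min\{1,rR_\lambda/4\}\le2\omega$. By the Neyman–Pearson lemma, the Gaussian release at level
$$\frac{2\omega}{\Phi^{-1}(\gamma)-\Phi^{-1}(1/m)}\asymp\frac\omega{\sqrt{\log m}}$$
is pairwise certified.

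Finally, if $m\ge1/\lambda$, then $\sqrt m\le rm/\omega\le m$. Hence $s^\star\asymp r/\sqrt{\log m}$, and $s^{\rm pair}/s^\star\asymp\omega/r=\min\{1/r,1/\sqrt\lambda\}$. ∎
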